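# Convergence of rounded monotone schemes to effective second order equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explicit monotone finite difference schemes for $u_t+F(D^2u)=0$, with mesh size $h$ and time step proportional to $h^2$, when the result of each step is rounded to a multiple of $\kappa h^2$. In general this destroys consistency. For the Dirichlet problem in a bounded domain admitting barriers, we prove that the schemes converge nevertheless, to the solution of an effective fully nonlinear equation which may be discontinuous. The rounding can be deterministic or random, and no convexity is needed. We compute the effective operator of three-point schemes whose rounding is deterministic and commutes with integer shifts. For the five-point heat scheme rounded to nearest, we show that the effective operator has an open plateau attached to every rational number. Unbiased stochastic rounding yields the correct equation for linear schemes, but a discontinuous one for the simplest Bellman equation.

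## 0. Introduction

This paper asks what a monotone scheme converges to when its values are stored with finite precision. The theorem of Barles and Souganidis [2] requires monotonicity, stability, consistency and a comparison principle. Rounding preserves the first two, but it destroys consistency once the unit of precision $\varepsilon$ is comparable to the time step. We show that convergence survives in this regime: the accumulated round-off has a deterministic limit, and its only effect is to change the equation. The regime is a realistic one. For floating point numbers in $[1,2]$, one has $\varepsilon=h^2$ at $h=1/32$ in half precision, and at $h\approx 3.5\cdot10^{-4}$ in single precision.

The closest work in numerical analysis is that of Croci and Giles [7]. They estimate rounding errors for the heat equation, and show that rounding to nearest causes stagnation while stochastic rounding does not. The question of a limit equation does not seem to have been raised. The closest work in method is that of Pegden and Smart [15] on the final state of the Abelian sandpile, a stationary problem. We take from them the idea that integer affine functions suffice to correct a gradient, at the price of a small change in the Hessian. Defining an effective operator through quadratic polynomials and subadditivity is familiar from homogenization [4]. Other scaling limits of monotone growth models are found in [5,16], and discontinuous laws of motion produced by a grid at a critical scale appear, for curvature flows, in [3,14].

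A special case shows what can happen. Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and prescribe continuous initial and boundary data. We discretize $u_t=\Delta u$ with time step $h^2/4$, and round to the nearest multiple of $h^2$:

$$u^{n+1}(x)=h^2\Big\lfloor \frac1{4h^2}\sum_{|y-x|=h}u^n(y)+\frac12\Big\rfloor ,\qquad x\in\Omega\cap h\mathbb Z^2. \tag{0.1}$$

The sum is over the four neighbours of $x$. We write $S^N$ for the symmetric $N\times N$ matrices, $M<M'$ if $M'-M$ is positive definite, and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Theorem.** *There is a nondecreasing function $G:S^2\to\mathbb R$, independent of $\Omega$ and of the data, such that the solutions of (0.1) converge, uniformly on bounded time intervals, to the viscosity solution of $u_t=4G(D^2u)$. For every fraction $p/q$ in lowest terms, with $q\ge1$,*

$$G(M)=\frac1{2q}\qquad\text{if}\quad \frac pqJ<M<\frac pqJ+\frac{2}{3q^2}I .$$

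*The upper semicontinuous envelope of $G$ at $sJ$ equals $1/(2q)$ if $s=p/q$, and $0$ if $s$ is irrational.*

Thus, on Hessians just above that of the harmonic function $sx_1x_2$, the computed solution moves at a speed given by Thomae's function of $s$. Two other instances of our results are the following.

**Example 1.** The one-dimensional version of (0.1), with time step $h^2/2$, converges to the solution of
$$u_t=\lceil u_{xx}\rceil .\tag{0.2}$$

**Example 2.** Round up or down at random, without bias. The heat scheme then converges to the heat equation. However, the three-point scheme for $u_t=\max(au_{xx},bu_{xx})$, with $0\le a<b$, converges to an equation which jumps at $u_{xx}=0$.

Section 1 contains the comparison principle for discontinuous operators. In Section 2 we construct the effective operator and prove convergence. The operator is studied for particular schemes in Section 3.

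## 1. Viscosity solutions of equations with a discontinuous operator

Consider

$$u_t+H(D^2u)=0, \tag{1.1}$$

where $H:S^N\to\mathbb R$ is locally bounded and *elliptic*, that is, nonincreasing. Its lower and upper semicontinuous envelopes are

$$H_*(M)=\sup_{M'>M}H(M'),\qquad H^*(M)=\inf_{M'<M}H(M').$$

We use the notion of solution of [2].

**Definition 1.1.** An upper semicontinuous function $u$ is a *subsolution* of (1.1) in an open set if $\phi_t+H_*(D^2\phi)\le0$ at each local maximum of $u-\phi$, for all smooth $\phi$. A lower semicontinuous function $v$ is a *supersolution* if $\phi_t+H^*(D^2\phi)\ge0$ at each local minimum of $v-\phi$. A *solution* is a continuous function with both properties.

**Proposition 1.2.** *Let $\Omega$ be bounded and open. Let $u$ and $v$ be bounded on $\overline\Omega\times[0,t^*)$ and respectively upper and lower semicontinuous there. Suppose that $u$ is a subsolution and $v$ a supersolution in $\Omega\times(0,t^*)$, and that $u\le v$ on the parabolic boundary. Then $u\le v$.*

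**Proof.** For continuous $H$ this is the classical comparison principle (see [6, Theorem 8.2] and its proof). In general, set

$$H_\delta(M)=\frac1\delta\int_0^\delta H(M+sI)\,ds .$$

This operator is elliptic and locally Lipschitz in the direction $I$, hence continuous. It satisfies $H^*(M+\delta I)\le H_\delta(M)\le H_*(M)$. Let $d=\sup_\Omega|x|$. Then $u$ is a subsolution, and $v+\frac\delta2(d^2-|x|^2)$ a supersolution, of the equation with $H_\delta$. Therefore $u\le v+\delta d^2/2$ for every $\delta>0$. □

The boundedness of $\Omega$ matters: each function $ct$, with $0\le c\le1$, solves (0.2) on the whole line. For this reason we work mainly with the Dirichlet problem. The periodic problem in one dimension is treated in Theorem 3.1. We make no claim about the Cauchy problem in general.

## 2. The convergence result

Fix $\lambda,\kappa>0$ and put

$$\Delta t=\lambda h^2,\qquad \varepsilon=\kappa h^2 .$$

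Let $R\ge1$ be an integer, $Y\subset\mathbb Z^N\cap[-R,R]^N$, and $\mathcal F:\mathbb R^Y\to\mathbb R$ Lipschitz. In exact arithmetic, one step of the scheme is

$$S_hu(x)=u(x)-\Delta t\,\mathcal F\Big(\Big(\frac{u(x+hy)+u(x-hy)-2u(x)}{h^2}\Big)_{y\in Y}\Big). \tag{2.1}$$

It is consistent with $u_t+F(D^2u)=0$, where $F(M)=\mathcal F((My\cdot y)_{y\in Y})$. We assume *monotonicity*:

$$S_hu\le S_hv\quad\text{whenever } u\le v. \tag{2.2}$$

A *rounding* is a nondecreasing map $\operatorname{rd}:\mathbb R\to\mathbb Z$ such that

$$\operatorname{rd}(k)=k\quad(k\in\mathbb Z),\qquad \operatorname{rd}(s+2)=\operatorname{rd}(s)+2\quad(s\in\mathbb R). \tag{2.3}$$

Let $\operatorname{rd}_{n,j}$, for $n\ge1$ and $j\in\mathbb Z^N$, be independent and identically distributed random roundings. They may be deterministic. This covers rounding up, rounding down, and rounding to nearest with ties upward or to even. It also covers *stochastic rounding*, $\operatorname{rd}(s)=\lfloor s+\xi\rfloor$ with $\xi$ uniform on $[0,1)$.

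Let $\Omega$ be bounded and open, and let $g\in C(\mathbb R^N\times[0,\infty))$. The rounded scheme is

$$u^n(hj)=\begin{cases}\varepsilon\operatorname{rd}_{n,j}\big(S_hu^{n-1}(hj)/\varepsilon\big)&\text{if } n\ge1\text{ and } hj\in\Omega,\\ \varepsilon\lfloor g(hj,n\Delta t)/\varepsilon\rfloor&\text{otherwise.}\end{cases} \tag{2.4}$$

Our last assumption is the existence of *barriers* for the original operator. For each $x_0\in\partial\Omega$ and $K>0$, there is a function $w$, smooth near $\overline\Omega$, with $w(x_0)=0$ and

$$w\ge K|x-x_0|^2,\qquad F(D^2w)\ge K,\qquad F(-D^2w)\le-K\qquad\text{on }\overline\Omega. \tag{2.5}$$

**Theorem 2.1.** *Assume (2.2) and (2.3). There is a nonrandom elliptic operator $\overline F$, with $|\overline F-F|\le\kappa/\lambda$, which depends only on $\mathcal F$, $\lambda$, $\kappa$ and the law of the rounding, and has the following property. If $\Omega$ satisfies (2.5), then*

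$$u_t+\overline F(D^2u)=0\ \text{ in }\Omega\times(0,\infty),\qquad u=g\ \text{ on the parabolic boundary},$$

*has a unique solution $u\in C(\overline\Omega\times[0,\infty))$. Almost surely, for every $t^*>0$,*

$$\max\big\{|u^n(x)-u(x,n\Delta t)|:\ x\in\overline\Omega\cap h\mathbb Z^N,\ n\Delta t\le t^*\big\}\to0\quad\text{as } h\to0 .$$

**Remark 2.1.** Condition (2.5) holds if $F$ is uniformly elliptic and $\Omega$ satisfies an exterior sphere condition. Take $w=C(\rho^{-m}-|x-z|^{-m})$, where $B(z,\rho)$ is a small exterior ball at $x_0$ and $m,C$ are large. It also holds for degenerate $F$ if $\Omega$ is a ball and $F(\pm kI)\to\mp\infty$ as $k\to\infty$. In that case take $w=C(x_0-x)\cdot\nu-\frac k2|x-x_0|^2$, with $\nu$ the outer normal at $x_0$.

**Remark 2.2.** After $n$ steps, the rounded and exact schemes differ by at most $(n+1)\varepsilon$. Rounding is therefore invisible in the limit if $\varepsilon=o(h^2)$. Section 3 shows that $O(h^2)$ is not enough.

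**Proof of Theorem 2.1.** A single step is not consistent with any useful operator. We show that a long block of steps is, and then argue as in [2].

*Step 1. Lattice units.* In terms of $U^n(j)=u^n(hj)/\varepsilon$, the interior scheme reads $U^n=T_nU^{n-1}$, where

$$T_nU(j)=\operatorname{rd}_{n,j}(\Phi U(j)),\qquad \Phi U=\kappa^{-1}S_1(\kappa U).$$

These maps do not depend on $h$, and we let them act on all real functions on $\mathbb Z^N$. Put $T_{m,n}=T_{m+n}\circ\dots\circ T_{m+1}$. This map is monotone, has range of dependence $Rn$, and commutes with the addition of affine functions with even integer coefficients. Hence, for $k\in2\mathbb Z^N$ and $c\in\mathbb R$,

$$\begin{gathered}U(i)\le V(i)+k\cdot(i-j)+c\ \text{ for }|i-j|_\infty\le Rn\\ \Longrightarrow\quad T_{m,n}U(j)\le T_{m,n}V(j)+c+2.\end{gathered} \tag{2.6}$$

For a polynomial $Q$ of degree at most two, define

$$X_{m,n}(Q,j)=T_{m,n}Q(j)-Q(j).$$

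If $D^2Q=M$, then $\Phi Q=Q+G_0(M)$, with $G_0(M)=-\frac\lambda\kappa F(\kappa M)$. The map $\Phi$ is monotone and commutes with constants, and a rounding moves a number by at most $1$. So

$$|X_{m,n}(Q,j)-nG_0(M)|\le n. \tag{2.7}$$

Replacing one of the $n$ independent maps in $T_{m,n}$ by another realization changes $X_{m,n}(Q,j)$ by at most $2$. The bounded differences inequality [13] gives, for $X=X_{m,n}(Q,j)$,

$$\mathbb E\,e^{s(X-\mathbb EX)}\le e^{ns^2/2}\qquad(s\in\mathbb R). \tag{2.8}$$

The quantity $X_{m,n}(Q,j)$ may depend on the gradient of $Q$ by an amount of order $n$. The main observation is that any strict increase of the Hessian outweighs this dependence:

$$D^2Q'\ge D^2Q+\delta I\quad\Longrightarrow\quad X_{m,n}(Q,j)\le X_{m,n}(Q',j)+\frac N{2\delta}+2. \tag{2.9}$$

To see this, choose $k\in2\mathbb Z^N$ with $|D(Q-Q')(j)-k|_\infty\le1$. For all $i$,

$$(Q-Q')(i)-(Q-Q')(j)-k\cdot(i-j)\le\sqrt N|i-j|-\frac\delta2|i-j|^2\le\frac N{2\delta},$$

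and (2.6) applies.

*Step 2. The effective operator.* Let

$$a_n(M)=\sup\{\mathbb EX_{m,n}(Q,j):D^2Q=M\}.$$

By stationarity this does not depend on $m$ or $j$. By monotonicity it is nondecreasing in $M$. From (2.6),

$$X_{0,2n}(Q,0)\le X_{n,n}(Q,0)+\max_{|j|_\infty\le Rn}X_{0,n}(Q,j)+2 .$$

We take expectations and bound the maximum by means of (2.8), obtaining

$$a_{2n}(M)\le2a_n(M)+\sqrt{2nN\log(2Rn+1)}+2 .$$

Along $n=2^k$, the sequence $a_n(M)/n$ is thus nonincreasing up to summable errors. It is bounded by (2.7). We may therefore define

$$G(M)=\lim_{k\to\infty}2^{-k}a_{2^k}(M),\qquad \overline F(M)=-\frac\kappa\lambda\,G(M/\kappa). \tag{2.10}$$

The function $G$ is nondecreasing and $|G-G_0|\le1$. Its envelopes are $G^*(M)=\inf_{M'>M}G(M')$ and $G_*(M)=\sup_{M'<M}G(M')$.

*Step 3. Consistency of long blocks.* We claim that the following holds almost surely. For every $M$ and $\eta>0$, if $n$ is a large enough power of two, then

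$$G_*(M)-\eta\le\frac1nX_{m,n}(Q,j)\le G^*(M)+\eta \tag{2.11}$$

for all $Q$ with $D^2Q=M$, all $0\le m\le n^5$ and all $|j|\le n^5$.

Write $Q_A(x)=\frac12Ax\cdot x$. By (2.8), $X_{m,n}(Q_A,j)$ is within $n^{2/3}$ of its mean, except with probability at most $2e^{-n^{1/3}/2}$. By the Borel–Cantelli lemma, almost surely, this is so for each rational matrix $A$, all large $n$, and all $m,j$ in the stated range.

If $A>M$ is rational, (2.9) now gives

$$X_{m,n}(Q,j)\le a_n(A)+n^{2/3}+C.$$

If $A'<A<M$ with $A$ rational, we use (2.9) once pathwise and once in expectation:

$$X_{m,n}(Q,j)\ge\mathbb EX_{m,n}(Q_A,j)-n^{2/3}-C\ge a_n(A')-n^{2/3}-C' .$$

The constants depend only on the matrices. This proves (2.11).

*Step 4. Stability and the data.* Fix $t^*$. Suppose that $\psi$ is smooth near $\overline\Omega\times[0,t^*]$ and satisfies, on this set,

$$\psi>g,\qquad \psi_t+F(D^2\psi)>\kappa/\lambda .$$

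For small $h$, we have $S_h\psi(\cdot,t)+\varepsilon\le\psi(\cdot,t+\Delta t)$ in $\Omega$, and $\psi$ dominates the data at all the exterior nodes used by the scheme. By induction, $u^n\le\psi(\cdot,n\Delta t)$ on $\overline\Omega\cap h\mathbb Z^N$.

Given $\eta>0$, we use

$$\psi=g(x_0,0)+\eta+L|x-x_0|^2+L't\qquad(x_0\in\overline\Omega),$$

$$\psi=g(x_0,t_0)+\eta+w(x)+L(t-t_0)^2\qquad(x_0\in\partial\Omega,\ 0\le t_0\le t^*).$$

Here $L$ is chosen large first, and then $L'$ or the constant $K$ of (2.5). Lower barriers are built in the same way.

It follows that the $u^n$ are bounded on bounded time intervals, uniformly for small $h$. Let $\overline u(x,t)$ and $\underline u(x,t)$ be the upper and lower limits of $u^n(y)$ as $h\to0$, $n\Delta t\to t$ and $y\to x$ in $\overline\Omega$. The barriers show that $\overline u=\underline u=g$ on the parabolic boundary.

*Step 5. The limit.* Let $\overline u-\phi$ have a strict local maximum at $(x_0,t_0)\in\Omega\times(0,\infty)$. Along a sequence $h\to0$, the difference between the numerical solution and $\phi$ attains its maximum $\zeta_h$, over the grid points of a fixed neighbourhood, at points $(x_h,t_h)\to(x_0,t_0)$.

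Let $n$ be the power of two in $[h^{-1/2},2h^{-1/2})$. Put $s_h=t_h-n\Delta t=m\Delta t$ and $M=D^2\phi(x_0,t_0)+\delta I$. Since $nh\to0$, the domain of dependence of $(x_h,t_h)$ back to time $s_h$ shrinks to $(x_0,t_0)$. On its base, for small $h$,

$$u^m(x)\le P(x):=\phi(x_h,s_h)+\zeta_h+D\phi(x_h,s_h)\cdot(x-x_h)+\tfrac12M(x-x_h)\cdot(x-x_h).$$

The polynomial $Q(j)=P(hj)/\varepsilon$ has Hessian $M/\kappa$. Moreover $m=O(n^4)$ and $|x_h|/h=O(n^2)$. Monotonicity and (2.11) give

$$\phi(x_h,t_h)\le\phi(x_h,s_h)+\varepsilon n\big(G^*(M/\kappa)+\eta\big).$$

Divide by $n\Delta t$, and let $h\to0$ and then $\delta,\eta\to0$. We obtain $\phi_t+\overline F_*(D^2\phi)\le0$ at $(x_0,t_0)$.

So $\overline u$ is a subsolution. The other half of (2.11) shows in the same way that $\underline u$ is a supersolution. Proposition 1.2 yields $\overline u\le\underline u$, and hence equality. This gives existence and uniform convergence. Uniqueness follows from the same proposition. □

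The next lemma is our tool for computing $G$.

**Lemma 2.2.** (i) *If $V(j)=\frac12Mj\cdot j+o(|j|^2)$, then every limit point of $\frac1n\mathbb E\,T_{0,n}V(0)$, along powers of two, lies in $[G_*(M),G^*(M)]$.*

(ii) *Suppose the rounding is deterministic, and write $T=T_n$. If $D^2Q=M$ and $\delta>0$, then for all $n\ge1$,*

$$nG(M-\delta I)-\frac N{2\delta}-4\le T^nQ-Q\le nG(M+\delta I)+\frac N{2\delta}+4 .$$

**Proof.** (i) We have $Q_{M-\delta I}-C_\delta\le V\le Q_{M+\delta I}+C_\delta$. By (2.6) and (2.9),

$$a_n(M-2\delta I)-C'_\delta\le\mathbb E\,T_{0,n}V(0)\le a_n(M+\delta I)+C'_\delta.$$

(ii) Define $b_n$ like $a_n$, with an infimum. By (2.6), $a_n+2$ is subadditive and $b_n-2$ is superadditive. Since $b_n\le a_n$, Fekete's lemma gives $b_n-2\le nG\le a_n+2$. By (2.9),

$$a_n(M-\delta I)-\frac N{2\delta}-2\le T^nQ-Q\le b_n(M+\delta I)+\frac N{2\delta}+2,$$

and the result follows. □

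## 3. Examples

We examine the effective operator for three-point schemes, for the heat equation in the plane, and for stochastic rounding.

In the first two cases the discrete Laplacian of $U^n$ evolves by a form of parallel chip-firing, and $G$ is the firing rate. Staircases for this rate, as a function of the density of chips, were observed numerically in two dimensions by Bagnoli, Cecconi, Flammini and Vespignani [1]. They were analysed by Dall'Asta [8] on the cycle and by Levine [11] on the complete graph. Our parameter is the whole Hessian, and we do not address the random initial configurations of [1].

**Example 1** (*Three-point schemes*). Let $N=1$, $Y=\{1\}$, and let $F$ be nonincreasing with $\lambda\|F'\|_\infty\le\frac12$. This is the scheme of [2, Theorem 3.3]. Assume that the rounding is deterministic, with $\operatorname{rd}(s+1)=\operatorname{rd}(s)+1$. On integer-valued functions,

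$$TU(j)=U(j)+\gamma\big(U(j+1)+U(j-1)-2U(j)\big),\qquad \gamma(k)=\operatorname{rd}\Big(-\frac\lambda\kappa F(\kappa k)\Big).$$

**Theorem 3.1.** *For every integer $k$,*

$$\overline F(m)=-\frac\kappa\lambda\cdot\frac{\gamma(k)+\gamma(k+1)}2\qquad\text{if } k<\frac m\kappa<k+1. \tag{3.1}$$

*Suppose moreover that $u_0$ is continuous and $1$-periodic, that $1/h$ is an integer, and that the scheme is run on the whole line from $\varepsilon\lfloor u_0/\varepsilon\rfloor$. Then it converges uniformly on bounded time intervals. The limit is the only $1$-periodic solution of $u_t+\overline F(u_{xx})=0$, $u(\cdot,0)=u_0$, which obeys the rule*

$$u(\cdot,t_1)\text{ constant}\ \Longrightarrow\ u(\cdot,t)=u(\cdot,t_1)+\frac\kappa\lambda\gamma(0)(t-t_1)\ \text{ for } t\ge t_1. \tag{3.2}$$

So $\overline F$ is a step function, and it never equals a nonconstant $F$. For $F(m)=-m$, $\lambda=\frac12$, $\kappa=1$ and $\operatorname{rd}(s)=\lfloor s+\frac12\rfloor$, formula (3.1) gives (0.2).

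**Proof.** The function $\gamma$ is nondecreasing, and $\gamma(k+2)\le\gamma(k)+1$. For both $l=k$ and $l=k+1$, we exhibit an orbit of $T$ with quadratic part $lj^2/2$ and speed $\frac12(\gamma(k)+\gamma(k+1))$. Formula (3.1) then follows from Lemma 2.2(i) and the monotonicity of $G$.

If $\gamma(k+1)=\gamma(k)$, take $U^n(j)=l\,j(j-1)/2+n\gamma(k)$. Otherwise $\gamma(k-1)=\gamma(k)$ and $\gamma(k+1)=\gamma(k+2)=\gamma(k)+1$, and we take

$$U^n(j)=l\,\frac{j(j-1)}2+n\gamma(k)+\Big\lfloor\frac{j+n}2\Big\rfloor .$$

Its second difference is $l-1$ when $j+n$ is even, and $l+1$ when $j+n$ is odd. Hence $TU^n=U^{n+1}$.

We turn to the periodic problem. On integer-valued functions, $T$ is nonexpansive in the maximum norm and commutes with translations. The $u^n$ therefore inherit the modulus of continuity of $u_0$, up to an error $\varepsilon$. Comparison with parabolas, using (2.7), gives a modulus in time. So every sequence $h\to0$ has a locally uniformly convergent subsequence. Its limit is a solution, by Step 5 above, and it obeys (3.2), by comparison with constants.

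It remains to prove uniqueness. Let $u,v$ be two such solutions, with $u>v$ somewhere. Put

$$\omega(t)=\max\{u(x+z,t)-v(x,t):x\in\mathbb R,\ |z|\le\rho\}.$$

For small $\rho>0$, there is $c$ with $\omega(0)<c<\sup\omega$. Let $t_1$ be the first time at which $\omega=c$, and let $z$ realize the maximum at $t_1$.

Suppose that $u(x_1+z,t_1)-v(x_1,t_1)<c$ for some $x_1$. For small $\tau$, the maximum of $u(\cdot+z,\cdot)-v$ over the parabolic boundary of $(x_1,x_1+1)\times(t_1-\tau,t_1+\tau)$ is then less than $c$. By Proposition 1.2 and periodicity, this contradicts the choice of $z$.

Hence $u(\cdot+z,t_1)=v(\cdot,t_1)+c$, and so $u(x+z',t_1)\le u(x+z,t_1)$ for all $x$ and all $|z'|\le\rho$. The function $u(\cdot,t_1)$ is thus monotone and periodic, that is, constant. The same is then true of $v(\cdot,t_1)$. By (3.2), $\omega=c$ after time $t_1$, which contradicts $c<\sup\omega$. □

**Example 2** (*The heat equation in the plane*). Consider the scheme (0.1), for which $\overline F=-4G$. In this example $x$ denotes a point of $\mathbb Z^2$, and $\Delta U(x)=\sum_{|y-x|=1}(U(y)-U(x))$. On integer-valued functions,

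$$TU=U+\gamma(\Delta U),\qquad\gamma(k)=\Big\lfloor\frac{k+2}4\Big\rfloor .$$

Together with Theorem 2.1 and Remark 2.1, the following result proves the theorem of the Introduction.

**Theorem 3.2.** *For every fraction $p/q$ in lowest terms, with $q\ge1$,*

$$G(M)\ge\frac1{2q}\ \text{ if } M>\frac pqJ,\qquad G(M)\le\frac1{2q}\ \text{ if } M<\frac pqJ+\frac2{3q^2}I. \tag{3.3}$$

*Consequently $G^*(\frac pqJ)=\frac1{2q}$, and $G^*(sJ)=0$ for irrational $s$.*

**Proof.** *Step 1. Sub- and supersolutions of speed $\alpha=1/(2q)$.* Given $\Psi:\mathbb Z^2\to\mathbb Z$, set

$$\varphi(x)=\frac{\Psi(x)}q+\alpha(x_1+x_2),\qquad U_\theta=\lfloor\varphi+\theta\rfloor\quad(\theta\in\mathbb R).$$

Write $d_i^+(x)=\Psi(x+e_i)-\Psi(x)$ and $d_i^-(x)=\Psi(x)-\Psi(x-e_i)$, and let

$$D(x)=\sum_{i=1}^2\Big(\Big\lfloor\frac{d_i^+(x)}q\Big\rfloor-\Big\lfloor\frac{d_i^-(x)}q\Big\rfloor\Big).$$

All congruences below are modulo $q$. Draw an *arrow* from $x$ to $x+e_i$ if $d_i^+(x)\equiv0$, and from $x$ to $x-e_i$ if $d_i^-(x)\equiv-1$. Let $\tau(x)$ be the number of arrows leaving $x$. We claim that

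$$D\ge0\ \text{ on }\mathbb Z^2\ \Longrightarrow\ TU_\theta\ge U_{\theta+\alpha}\ \text{ for all }\theta, \tag{3.4}$$

$$\tau\ge1+D\ \text{ on }\mathbb Z^2\ \Longrightarrow\ TU_\theta\le U_{\theta+\alpha}\ \text{ for all }\theta. \tag{3.5}$$

Fix $x$ and put $\theta_0=1-\alpha-\varphi(x)$. Both $TU_\theta(x)$ and $U_{\theta+\alpha}(x)$ are nondecreasing in $\theta$, and both increase by $1$ when $\theta$ does. The second jumps from $0$ to $1$ at $\theta_0$. It therefore suffices to show that $TU_{\theta_0}(x)\ge1$ for (3.4), and that $TU_\theta(x)\le0$ for $\theta$ slightly below $\theta_0$ for (3.5).

For these values of $\theta$ we have $U_\theta(x)=0$. At the neighbours,

$$\varphi(x+e_i)+\theta_0=1+\frac{d_i^+}q,\qquad\varphi(x-e_i)+\theta_0=1-\frac{d_i^-+1}q .$$

The integer parts of these numbers are $1+\lfloor d_i^+/q\rfloor$ and $-\lfloor d_i^-/q\rfloor$, and exactly $\tau(x)$ of the four numbers are integers. Hence $\Delta U_\theta(x)$ equals $2+D(x)$ at $\theta_0$, and $2+D(x)-\tau(x)$ slightly below $\theta_0$. Since $\gamma(2)=1$ and $\gamma(1)=0$, both claims follow.

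For $\Psi=px_1x_2$ we have $D=0$, so $T^nU_0\ge U_{n\alpha}$. Lemma 2.2(i) gives $G^*(\frac pqJ)\ge\alpha$, which is the first half of (3.3).

*Step 2. A convex correction.* For the second half we need a function satisfying (3.5) whose Hessian at infinity is strictly larger. We obtain it by adding a convex, piecewise linear function with integer slopes. Such functions also play a role in the study of sandpiles [10].

The reflection $x_1\mapsto-x_1$ preserves $T$ and changes $J$ into $-J$. Replacing $p$ by $-p$ if necessary, we may thus choose an integer $r$ with

$$pr\equiv1,\qquad0\le r\le q/2 .$$

Define

$$P(k)=\frac q2\,(k_1^2-k_1+k_2^2-k_2)-rk_1k_2,\qquad \Theta(x)=\max_{k\in\mathbb Z^2}\big(k\cdot x-P(k)\big),$$

and take $\Psi(x)=px_1x_2+\Theta(x)$.

Let $A=qI-rJ$ be the Hessian of $P$. Completing the square shows that $\Theta$ is the sum of a quadratic polynomial with Hessian $A^{-1}$ and an $A\mathbb Z^2$-periodic function. In particular, the differences of $\Psi$ modulo $q$ are $qA\mathbb Z^2$-periodic.

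For fixed $x_2$, consider the integer sequence $\widetilde P(k_1)=\min_{k_2}(P(k)-k_2x_2)$. Up to linear terms,

$$P(k)=\frac{q-r}2k_1^2+\frac r2(k_1-k_2)^2+\frac{q-r}2k_2^2 .$$

An infimal convolution of convex sequences is convex, so the increments of $\widetilde P$ are strictly increasing integers. Its Legendre transform $\Theta(\cdot,x_2)$ therefore takes every integer slope in turn, and changes slope by exactly $1$ at each break point. The break points are integers. The same holds in the other variable.

Fix $x$, and let $a_i=\Theta(x)-\Theta(x-e_i)$ and $b_i=\Theta(x+e_i)-\Theta(x)$. We have just shown that $b_i-a_i\in\{0,1\}$. Moreover, $a_i$ and $b_i$ are the least and the greatest $i$-th coordinate of a maximizer of $f(k)=k\cdot x-P(k)$.

Since $r\ge0$, we have $f(k\vee k')+f(k\wedge k')\ge f(k)+f(k')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. So the set of maximizers is closed under these operations, and it contains both $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Put

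$$\xi_1=f(a+e_1)-f(a)=x_1-qa_1+ra_2,\qquad\xi_2=f(a+e_2)-f(a)=x_2-qa_2+ra_1 .$$

Then $\xi_1,\xi_2\le0$. Because $pr\equiv1$,

$$d_1^-=px_2+a_1\equiv p\xi_2,\qquad d_2^-=px_1+a_2\equiv p\xi_1,\qquad d_i^+=d_i^-+b_i-a_i. \tag{3.6}$$

*Step 3. Every site which receives an arrow also emits one.* If $q=1$, every site emits arrows. Let $q\ge2$, so that $r\ge1$. The site $x$ receives an arrow in direction $i$ exactly when $d_i^-\equiv0$ or $d_i^+\equiv-1$. There are three cases.

If $b=a$, then $d_i^+=d_i^-$, and an incoming arrow is continued by an outgoing one.

If $b=a+e_1$, then $\xi_1=0$. By (3.6), $d_2^+=d_2^-\equiv0$, so $x$ emits an arrow. The case $b=a+e_2$ is symmetric.

If $b=a+e_1+e_2$, then $0=f(b)-f(a)=\xi_1+\xi_2+r$, so $\xi_1,\xi_2\in[-r,0]$. By symmetry, suppose that $x$ receives an arrow in direction $1$. By (3.6), either $\xi_2\equiv0$ or $\xi_2+2r\equiv0$. The first alternative gives $\xi_2=0$. So does the second, because $1\le\xi_2+2r\le2r\le q$. Hence $\xi_1=-r$ and $d_2^-\equiv-1$, so $x$ emits an arrow.

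*Step 4. Filling in.* Direction $i$ contributes $0$ or $1$ to $D(x)$. It contributes $1$ only if $d_i^-\equiv-1$ and $d_i^+\equiv0$, and it then contributes $2$ to $\tau(x)$. Thus $\tau\ge2D\ge0$. With $W=\{\tau\ge1\}$, we conclude that

$$\tau\ge1+D\ \text{ on } W,\qquad D=0\ \text{ off } W .$$

The set $W$ is periodic. It is nonempty, because $d_1^+$ takes every integer value along each row. So the distance to $W$ is bounded.

Consider all integer-valued functions which agree with $\Psi$ on $W$ and have the same values of $\lfloor d_i^+/q\rfloor$ as $\Psi$ on every edge. They lie within a fixed distance of $\Psi$. The constraints are upper and lower bounds on differences, so the pointwise supremum $\overline\Psi$ of these functions is again one of them. It has the same $D$ as $\Psi$.

By Step 3, each arrow of $\Psi$ has both ends in $W$, and so it is also an arrow of $\overline\Psi$. At a site $x\notin W$, the function $\overline\Psi$ must emit an arrow, for otherwise we could raise $\overline\Psi(x)$ by $1$ without violating any constraint. Hence $\overline\Psi$ satisfies the hypothesis of (3.5).

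Lemma 2.2(i) now gives $G_*\big(\frac1q(pJ+A^{-1})\big)\le\alpha$. Since

$$A^{-1}\ge\frac1{q+r}I\ge\frac2{3q}I,$$

this proves the second half of (3.3).

The value of $G^*(\frac pqJ)$ follows from (3.3). If $s$ is irrational, there are infinitely many fractions with $|s-p/q|<1/(2q^2)$, and (3.3) gives $G^*(sJ)\le0$. The reverse inequality holds because $G^*$ is upper semicontinuous and is positive at the rational multiples of $J$. □

**Remark 3.1.** By (3.3), $G(sJ+tI)=1/(2q)$ whenever

$$\Big|s-\frac pq\Big|<t<\frac2{3q^2}-\Big|s-\frac pq\Big|.$$

Almost every $s$ has infinitely many approximations with $|s-p/q|<1/(3q^2)$. For such $s$, the function $t\mapsto G(sJ+tI)$ has infinitely many steps, accumulating at $t=0$.

**Remark 3.2.** Ties are not the cause of this behaviour. Take any $\lambda\in(0,\frac14]$ and any deterministic rounding commuting with integer shifts, so that $\gamma(k)=\operatorname{rd}(\lambda k)$. Choose $k$ with $\gamma(k+2)=\gamma(k+1)+1$, and let $E=\operatorname{diag}(1,0)$. Adding $kx_1(x_1-1)/2$ to the functions $U_\theta$ shows that (3.3) holds for $M\mapsto G(kE+M)-\gamma(k+1)$.

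The Hessians at which (0.1) stagnates can also be identified. Let $\Gamma$ be the set of $M\in S^2$ for which some $V:\mathbb Z^2\to\mathbb Z$ satisfies $\Delta V\le1$ and $V=\frac12Mx\cdot x+o(|x|^2)$. Levine, Pegden and Smart [12, Theorem 1.1] showed that $\overline\Gamma$ is the closure of the set of matrices

$$M\le\frac12\begin{pmatrix}\rho+z_1&z_2\\z_2&\rho-z_1\end{pmatrix}.$$

Here $(z_1,z_2)$ and $\rho$ are the centre and radius of a circle in one of the Apollonian packings generated, for $k\in\mathbb Z$, by the lines $z_1=2k$ and $z_1=2k+2$ and the unit circle centred at $(2k+1,0)$.

**Proposition 3.3.** *For the scheme (0.1), the sets $\{G=0\}$ and $\overline\Gamma\cap(-E-\overline\Gamma)$ have the same interior.*

**Proof.** For integer-valued $V$, the inequality $TV\le V$ means $\Delta V\le1$. The inequality $TV\ge V$ means $\Delta V\ge-2$, that is, $\Delta(-V-x_1(x_1-1)/2)\le1$. By Lemma 2.2(i), $G_*\le0$ on $\Gamma$ and $G^*\ge0$ on $-E-\Gamma$. An interior point of $\overline\Gamma\cap(-E-\overline\Gamma)$ lies strictly below an element of $\Gamma$ and strictly above an element of $-E-\Gamma$. So $G$ vanishes there.

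Conversely, suppose that $G=0$ near $M$. By Lemma 2.2(ii), $T^nQ_M-Q_M$ is bounded uniformly in $n$. The integer-valued function $V=\liminf_nT^nQ_M$ satisfies $V\le T^nQ_M$ on any given finite set, for all large $n$. Hence $TV\le V$, and $M\in\Gamma$. The upper limit gives $M\in-E-\Gamma$ in the same way. □

We do not have a formula for $G$ on all of $S^2$.

**Example 3** (*Stochastic rounding*). Here $\mathbb E\operatorname{rd}(s)=s$ for all $s$. If $\mathcal F$ is affine, then $\mathbb E\,T_{0,n}Q=\Phi^nQ$. So $\overline F=F$ for every $\kappa$, in agreement with [7].

This fails for nonlinear schemes, even uniformly parabolic ones. Let $N=1$, $Y=\{1\}$ and

$$F(m)=-\max(am,bm),\qquad0\le a<b,\qquad\lambda b\le\tfrac12 .$$

**Theorem 3.4.** *With stochastic rounding, there is $c=c(a,b,\lambda)>0$ such that $\overline F(m)\le-c\kappa$ for all $m>0$, while $\overline F(m)\ge0$ for all $m<0$.*

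**Proof.** The zero function is stationary, so $G_*(0)\le0$ by Lemma 2.2(i). This is the second assertion.

For the first, we use an exponential transform in the spirit of Gärtner [9]. Let $\mu=\lambda(a+b)/2$ and $\sigma=\lambda(b-a)/2$. Then $\Phi U=U+\mu v+\sigma|v|$, where $v$ is the second difference of $U$. Start from $U^0(j)=\lfloor j/2\rfloor$, and put

$$Z^n(j)=\exp\big(-4\sigma(U^n(j)-j/2)\big),$$

$$LZ(j)=(1-2\mu)Z(j)+\mu Z(j+1)+\mu Z(j-1).$$

We condition on $U^n$ and fix $j$.

Suppose that $v(j)\ne0$, so that $|v(j)|\ge1$. The rounding error is centred and takes values in an interval of length $1$. Hoeffding's lemma and the inequality of arithmetic and geometric means give

$$\mathbb E[Z^{n+1}(j)\mid U^n]\le Z^n(j)\,e^{-4\sigma\mu v(j)}\,e^{-4\sigma^2+2\sigma^2}\le e^{-2\sigma^2}LZ^n(j).$$

Suppose that $v(j)=0$. Then $Z^{n+1}(j)=Z^n(j)$. The two slopes of $i\mapsto U^n(i)-i/2$ at $j$ are equal, and they belong to $\mathbb Z+\frac12$. Therefore

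$$LZ^n(j)\ge\big(1+2\mu(\cosh2\sigma-1)\big)Z^n(j).$$

In both cases $\mathbb E[Z^{n+1}(j)\mid U^n]\le\beta LZ^n(j)$, with $\beta=\beta(\mu,\sigma)<1$. It follows that $\sup_j\mathbb EZ^n(j)\le e^{2\sigma}\beta^n$. By Jensen's inequality,

$$\mathbb EU^n(0)\ge\frac{n\log(1/\beta)}{4\sigma}-\frac12 .$$

Lemma 2.2(i) gives $G^*(0)\ge\log(1/\beta)/(4\sigma)$, and (2.10) concludes the proof. □
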